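# ACTIVE QUESTIONS PROVABLY BEAT SELF-CONSISTENCY IN SOFTMAX TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen language model can spend an inference budget on one long derivation, on many derivations followed by a vote, or on local questions chosen by an external controller. We prove that these options have different power for multi-layer softmax transformers with bounded norms and sampled outputs. The task is causal entailment from a premise of $N$ tokens, and attention weights at position $s$ are at most about $s^{-\theta}$. For every fixed-weight softmax transformer with analytic activations, self-consistency needs $\exp(N^{1/2-o(1)})$ votes, however long its chains are. A controller with a suitable model obeying the same norm bounds needs $N^{1+\theta+o(1)}$ tokens, and this is optimal. For general Lipschitz models of depth $L$, we determine the exact token exponent of self-consistency. It exceeds $1+\theta$ at every depth when $\theta<1$. On a single task family, self-consistency is then polynomially worse than questions fixed in advance, which are polynomially worse than actively chosen questions. The lower bounds hold at every width and use no kernel approximation or complexity conjecture.

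## 1 INTRODUCTION

Whether a long premise entails a conclusion can depend on a single word. Softmax attention spreads over the whole context, so that word may barely affect any one generated token. An inference procedure must collect many such weak signals and combine them correctly.

Active Hypothesis Analysis (AHA; Anonymous, 2026) reports that the method of collection matters. On Corr2Cause (Jin et al., 2024), one frozen model scores 34.2 F1 when answering directly and 51.6 with budget-matched self-consistency. It scores 74.3 with random local questions and 93.2 with actively selected ones. The accompanying theory bounds the margin of a kernel scorer, and separately proves posterior concentration under the assumption that local answers are reliable. It leaves the comparison itself unexplained. *If the model and the premise are the same, why should asking questions beat reasoning longer or voting more often?*

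We answer this by proving upper and lower bounds for the competing procedures in one model of the transformer.

**Findings and their significance.** Three effects separate the procedures. A chain lengthens its own context and dilutes the premise, whereas a controller returns to a short context for each question. A vote requires each chain to correlate with the final answer, which a smooth model may do only exponentially weakly. Finally, questions fixed in advance must divide their attention among all parts of the premise that might matter.

**Contributions.** **(1)** We determine the token exponent of self-consistency, for every depth and attention scale, on a family of entailment problems. **(2)** We prove a stretched-exponential lower bound on the number of votes for smooth models, independent of chain length. **(3)** We determine the optimal budgets of active and passive controllers. **(4)** We exhibit one task on which self-consistency, passive questions and active questions are strictly ordered, as in the AHA experiments.

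## 2 RELATED WORK: ATTENTION LIMITS AND INFERENCE BUDGETS

**Dilution and sensitivity.** Hahn (2020) showed that one token has vanishing influence on a fixed softmax transformer. Pasten et al. (2025) prove continuity for causal decoders, and Xiang (2026) uses dilution to study how prompts are forgotten. Hahn & Rofin (2024) study average sensitivity. Chiang & Cholak (2022) represent parity with a vanishing margin and propose logarithmic scaling of attention scores, whose critical role is analyzed by Chen et al. (2025). Our one-step perturbation estimate descends from this work.

**Length of reasoning.** Chain of thought increases expressive power (Merrill & Sabharwal, 2024). Linear lower bounds on its length are known for hard attention (Amiri et al., 2025) and for a bounded-bandwidth abstraction (Tomlinson et al., 2026). Our bounds concern sampled softmax decoders, are superlinear, and cover arbitrarily many chains. We borrow the idea of encoding parity as reachability from Amiri et al.

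**Closest results.** Mirtaheri et al. (2025) give settings in which one long chain beats many short ones. We compare every combination of chain length and vote count (Wang et al., 2023) with external control. Anonymous (2026) and Roy & Parbhoo (2026) motivate such control by a kernel margin bound. We bound classification performance for the nonlinear network, and apply the same restrictions to the model when it answers local questions.

**Borrowed techniques.** The proofs use attention rollout (Abnar & Zuidema, 2020), truncated second moments of likelihood ratios, a coordinate swap in the style of exchangeable pairs (Chatterjee, 2007), and redundant storage of noisy bits (von Neumann, 1956).

## 3 PRELIMINARIES: SAMPLED DECODERS AND TEXTUAL ENTAILMENT

**Decoders.** Fix a depth $L$, a head count $H$, a constant $K$, and $\theta\in(0,1]$. For prompt length $N$, put $\lambda=(\log N)^K$. The symbols $\lesssim$, $\gtrsim$, $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$ that depend only on these constants. We always take $N$ large.

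**Definition 1** ($\theta$-decoder). *The states $h_s^\ell$ of layer $\ell$ lie in a convex set $\Omega_\ell$ of vectors of norm at most $\lambda$. The dimension is arbitrary, and the norm is Euclidean or maximum. The embedding $h_s^0$ is any function of $s$ and the last $\lfloor\lambda\rfloor$ tokens. Each head of layer $\ell$ computes*

$$o_s=\sum_{j\le s}\alpha_{sj}h_j^{\ell-1},\qquad \alpha_{sj}\propto\exp\sigma_{sj}(h_s^{\ell-1},h_j^{\ell-1}),\qquad 0\le\sigma_{sj}\le\log(\lambda s^{1-\theta}).$$

*Then $h_s^\ell=\Phi_s^\ell(h_s^{\ell-1},o_s^1,\dots,o_s^H)$, and the next token is sampled from $\operatorname{softmax}U_s(h_s^L)$. The maps $\sigma,\Phi,U$ are $\lambda$-Lipschitz in each argument, with logits measured in maximum norm.*

*The decoder is* smooth *if these maps extend holomorphically, with the same Lipschitz bound, to complex arguments within $1/\lambda$ of their domains.*

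The decoder may depend on $N$, and its context window may be finite or infinite. The score range implies

$$\alpha_{sj}\le\lambda s^{-\theta}.\tag{1}$$

By a *fixed-weight transformer* we mean one with global softmax attention, bounded or rotary position encodings, normalization with a positive stabilizer, and a fixed positive temperature. Its states are bounded, so it is a $1$-decoder. (For pre-normalization, let the state also carry its normalized copy.) If its activations are real analytic, as GELU and SiLU are, it is smooth by compactness. Multiplying cosine attention scores by $\beta\log s$, with $\beta<1/2$, gives $\theta=1-2\beta$ on polynomial context windows.

**Premises.** A premise lists dependences and conditional independences, read as d-connections and d-separations. It entails "$U$ causes $V$" if every DAG satisfying it has a directed path from $U$ to $V$.

Let $\Gamma$ be an oriented forest. For each edge $U\to V$, introduce two new variables $A,A'$ and the statements

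$$A\perp A',\qquad A'\not\perp U,\qquad A\not\perp V,\qquad A\perp V\mid U.$$

**Lemma 1** (Forest premises). *For distinct vertices $U,V$ of $\Gamma$, this premise entails "$U$ causes $V$" exactly when $\Gamma$ has a directed path from $U$ to $V$.*

**Definition 2** (Ladder entailment). *An instance of $\mathrm{Ladder}(m,k)$ has a pointer $\pi\in[m]$ and $n=mk$ bits $x_{p,i}$. Its forest has the edges*

$$V_{\rm in}\to V_{\pi,0}^0,\qquad V_{p,i-1}^a\to V_{p,i}^{a\oplus x_{p,i}},\qquad V_{p,k}^0\to V_{\rm out}$$

*for $p\in[m]$, $i\in[k]$ and $a\in\{0,1\}$. The hypothesis is "$V_{\rm in}$ causes $V_{\rm out}$".*

The prompt lists the variables, then the pointer's statements, then the remaining statements in order, and finally the hypothesis. Indices are written in fixed-length binary, and auxiliary variables are named after the tail of their edge. Thus $N=\Theta(n\log n)$. By Lemma 1, the hypothesis is entailed exactly when $\sum_i x_{\pi,i}$ is even. We assume $k\ge n^\theta$ throughout.

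## 4 INFERENCE PROCEDURES

**Vote or ask.** A procedure *solves* a task if it is correct with probability at least $2/3$ on every instance. Only the decoder reads the prompt.

*Self-consistency* samples an odd number $R$ of independent chains of at most $T$ tokens. A fixed rule turns each chain into a binary vote, and the majority wins. The budget is $RT$. Taking $R=1$ gives chain of thought, and $R=T=1$ gives direct prediction.

A *controller* repeatedly appends a suffix of its choice to the original prompt and samples one token. It finishes with any decision based on the answers. Its budget is the number of sampled tokens. It is *passive* if the suffixes are chosen, possibly at random, before any answer is seen. An *active* controller has no such restriction, so it can simulate chains, votes and tree search.

**A local question.** Give the digit 1 in the prompt the value $v_j=1$, and give every other token the value 0. Suppose a head at position $s$ assigns score $\log(1+s^{1-\theta})$ to a set $S$ of positions and score zero elsewhere. Its output is

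$$o_S=\frac{\sum_{j\le s}v_j+s^{1-\theta}\sum_{j\in S}v_j}{s+s^{1-\theta}|S|},\qquad\text{so}\qquad \sum_{j\in S}v_j=(s^\theta+|S|)\,o_S-s^\theta o_\varnothing.\tag{2}$$

The question $q_S$ selects this head and elicits a $\pm1$ answer of mean $o_S/2$.

> **Algorithm 1** Active segment testing
>
> 1. Set $B=\lceil N^\theta\rceil$.
> 2. To *count* a set $S$ with $|S|\le B$, ask $q_S$ and $q_\varnothing$ each $O(B^2\log N)$ times. Insert the estimates in (2) and round.
> 3. Recover $\pi$ by counting each of its digits.
> 4. Split the $k$ digits $x_{\pi,i}$ into $\lceil k/B\rceil$ segments and count each segment.
> 5. Accept if the total is even.

## 5 ANALYSIS: VOTES AND QUESTIONS

### 5.1 The exact cost of self-consistency

Put $\kappa=\theta^L$ and

$$b=\begin{cases}\dfrac{\theta(1-\kappa)}{1-2\kappa+\theta\kappa},&\kappa<1/2,\\[2mm]1,&\kappa\ge1/2.\end{cases}\tag{3}$$

Then $\theta<b\le1$ whenever $\theta<1$.

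**Theorem 1** (Token exponent of self-consistency). *With any $\theta$-decoder of depth $L$, self-consistency needs budget $\gtrsim k^{1+b}$ to solve $\mathrm{Ladder}(m,k)$. For $m=1$ and a suitable constant $K$, a three-head $\theta$-decoder of depth $L$ attains this bound. The optimal budget is then $\tilde\Theta(N^{1+b})$.*

The exponent comes from competition for early positions. A late token can reach the premise through earlier hidden states, which were computed when attention was less diluted. Those states must be shared among all the facts that will be needed later. Appendix A.4 quantifies this restriction, and Appendix A.5 builds a decoder that meets it.

### 5.2 Smooth models need exponentially many votes

When $\kappa>1/2$, the upper bound in Theorem 1 uses a rapidly oscillating Lipschitz map. For smooth models the cost is far higher.

**Theorem 2** (Voting obstruction). *Suppose $\kappa>1/2$, and let $\gamma=\theta\left(1-\frac1{2\kappa}\right)$. If self-consistency with a smooth $\theta$-decoder solves $\mathrm{Ladder}(m,k)$, then*

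$$\log R\gtrsim N^\gamma,$$

*whatever the chain length $T$. In particular, every fixed-weight transformer with analytic activations needs $R\ge\exp(N^{1/2-o(1)})$.*

The proof continues the law of the entire chain to complex values of the premise bits. Its total variation stays bounded, and Cauchy's formula then makes the correlation of each vote with the label exponentially small (Appendix A.6).

### 5.3 The exact cost of questions

**Theorem 3** (Optimal controllers). *On $\mathrm{Ladder}(m,k)$, the optimal budget is*

$$\tilde\Theta(kN^\theta)\ \text{ for active controllers},\qquad\tilde\Theta(N^{1+\theta})\ \text{ for passive controllers}.$$

*The lower bounds hold for every $\theta$-decoder. For a suitable $K$, both upper bounds are attained by one smooth decoder that uses a single head in a single layer.*

All the lower bounds allow an arbitrary fixed prefix of demonstrations. They are also indifferent to how the weights were obtained. They therefore apply after supervised fine-tuning or preference optimization, provided the result satisfies Definition 1.

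## 6 CONSEQUENCES: WHEN DOES ACTIVE TESTING HELP?

**Corollary 1** (Strict hierarchy). *Fix $\theta<1$ and any depth $L$. Choose $a$ with $\frac{1+\theta}{1+b}<a<1$, and let $k=\Theta(n^a)$. On $\mathrm{Ladder}(m,k)$, direct prediction fails. Self-consistency has budget exponent at least $a(1+b)$, passive control has exponent $1+\theta$, and active control has exponent $a+\theta$, where*

$$a(1+b)>1+\theta>a+\theta.$$

*Proof.* We have $a>(1+\theta)/2>\theta$, so Theorems 1 and 3 apply. □

**Depth narrows the polynomial gap.** Take $m=1$ and $\theta=1/2$. Self-consistency has exponents $2$, $8/5$ and $20/13$ at depths 1, 2 and 3. The controller has exponent $3/2$ at every depth. For smooth models with $\theta=1$, no constant depth removes the gap between $\exp(N^{1/2-o(1)})$ and $\tilde O(N^2)$.

**Local answers need not be reliable.** By Lemma 2 below, changing one ladder bit in the interior of the prompt changes the law of any one-token answer by only $\tilde O(N^{-\theta})$. So no question separates such a pair with a constant error rate below $1/2$. The controller's advantage holds without that kind of reliability.

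**Limitations.** The results are asymptotic, and the logarithmic factors grow with depth. They exclude greedy or truncated decoding, hard or windowed attention, and recurrent layers. The upper bounds use constructed decoders that depend on $N$. Our premises are partial lists of independence statements, and we make no numerical prediction for Corr2Cause. Theorem 3 concerns optimal question selection and does not analyze AHA's information-gain rule. We do not claim that $\gamma$ is optimal.

## 7 CONCLUSION

For sampled softmax decoders with bounded norms, external control provably reduces the cost of inference. Short contexts improve the token exponent, aggregation outside the model avoids an exponential cost of voting, and adaptive questions pay only for the relevant part of the premise.

## A COMPLETE PROOFS

### A.1 Forest premises and separated bits

*Proof of Lemma 1.* Fix an edge $U\to V$ of $\Gamma$ and a DAG satisfying the premise. A collider-free path joins $A$ and $V$. Conditioning on $U$ blocks it, so $U$ lies on it and is an ancestor of $A$ or of $V$. The variables $A'$ and $U$ have a common ancestor, possibly one of themselves. If $U$ were an ancestor of $A$, then $A'$ and $A$ would have one too, contradicting $A\perp A'$. Hence $U$ is an ancestor of $V$, and every directed path of $\Gamma$ gives an entailed relation.

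Conversely, add $A\to U\leftarrow A'$ to $\Gamma$ for each edge $U\to V$. The result is still a forest, and inspecting its unique paths verifies all four statements. It has no new directed paths between vertices of $\Gamma$. □

Call a set $J$ of positions *small* if $|J|\lesssim1$, $\min J\gtrsim N$, and $J$ ends before the last prompt position.

The statements for one ladder bit occupy $O(\log N)$ consecutive tokens, after a variable list of length $\Omega(N)$. The bit affects embeddings only there and in the next $\lambda$ positions. Retain every $(\lceil\lambda\rceil+2)$-th bit, omit the first and last retained bits, and fix all other bits.

The free bits then have small sets $J_1<J_2<\cdots$ that are disjoint and ordered. Embeddings in $J_i$ depend on the free bits only through $x_i$, and other embeddings do not depend on them. The pointer has a small set preceding $J_1$. We call these free bits *separated*, and write $x^i$ for $x$ with bit $i$ flipped.

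Except in the passive lower bound, we also fix the pointer and all unselected ladders. This leaves $d\gtrsim k$ separated bits, each of which flips the label.

### A.2 One forward pass

For a given context, let $M_\ell$ be the average of the identity and the $H$ attention matrices of layer $\ell$. It is row-stochastic and lower triangular. If the context ends at position $t$, define

$$w(J)=(M_L\cdots M_1\mathbf 1_J)_t.$$

This is the probability that a walk from $t$, using $M_L,\dots,M_1$ in turn, ends in $J$. In particular,

$$\sum_i w(J_i)\le1.\tag{4}$$

**Lemma 2** (Local perturbations). *Suppose two contexts have the same length and their embeddings differ only on a small set $J$. Denote their output logits by $z,z'$ and their weights by $w,w'$. Then*

$$\|z-z'\|_\infty\lesssim w(J)+w'(J)\lesssim N^{-\theta}.\tag{5}$$

*For any set $J'$ lying entirely after $J$,*

$$w'(J')\le2^Lw(J').\tag{6}$$

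*Proof.* Consider two softmax vectors $\alpha,\alpha'$ with scores $\sigma,\sigma'$. If the second normalizer is the smaller, then $\alpha'_j\ge\alpha_j(1-|\sigma_j-\sigma'_j|)$. By symmetry, in either case,

$$\|\alpha-\alpha'\|_1\le2\sum_j(\alpha_j+\alpha'_j)|\sigma_j-\sigma'_j|.$$

Let $D_s^\ell$ be the distance between the two states at position $s$ in layer $\ell$, and let $\bar M_\ell=(M_\ell+M'_\ell)/2$. This inequality and the Lipschitz bounds give $D^\ell\lesssim\bar M_\ell D^{\ell-1}$ entrywise. Therefore

$$D^\ell\lesssim\bar M_\ell\cdots\bar M_1\mathbf 1_J.\tag{7}$$

A walk can enter $J$ only from a position $s>\min J$. By (1), each step does so with probability $\lesssim N^{-\theta}$, under any of $M$, $M'$ and $\bar M$. This proves the second inequality in (5). It also shows that $D_s^\ell\lesssim N^{-\theta}$ for $s\notin J$.

Now take a row $s\notin J$. Its scores on columns outside $J$ change by $o(1)$, and its total attention on $J$ is $o(1)$ in both contexts. Hence the entries of $M_\ell$ and $M'_\ell$ with both indices outside $J$ agree within a factor of 2. A walk ending in $J'$ never visits $J$, which gives (6).

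By (7), $D_t^L$ is $\lesssim$ the probability that the $\bar M$-walk ever enters $J$. Stop a path at its first entry. Its earlier steps avoid $J$, so its $\bar M$-weight is at most $2^L$ times the sum of its $M$-weight and $M'$-weight. Under $M$ or $M'$, a walk that has entered $J$ stays in place thereafter with probability at least $(H+1)^{-L}$. So the two entry probabilities are $O(w(J))$ and $O(w'(J))$. This proves the first inequality in (5). □

### A.3 The influence of an entire transcript

Consider a deterministic controller that samples $T$ tokens. If it stops early, pad the transcript with fixed symbols of weight zero. Let $P_x$ be the law of the transcript $Y$. Let $w_{r,i}(x)$ be the weight of $J_i$ at step $r$. It also depends on $y_{<r}$, which we suppress.

**Lemma 3** (Transcript influence). *Suppose $\rho_r\ge0$ and $\sum_r\rho_r\le u$. Suppose also that, for every $x$ and every transcript, at most $u$ indices $i$ have $w_{r,i}(x)>\rho_r$ for some $r$. Let $f(x)=\mathbb E_x\,\psi(Y)$ with $0\le\psi\le1$. Then, for uniform $X$,*

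$$\sum_i\mathbb E\,|f(X)-f(X^i)|\lesssim\sqrt T+u.$$

*Proof.* Unless marked otherwise, expectations are over uniform $X$ and $Y\sim P_X$.

**Step 1: stop the likelihood ratios.** Put $\Lambda_{r,i}=P_{x^i}(y_{\le r})/P_x(y_{\le r})$. Let $I_{r,i}(x)$ indicate that, for every $r'\le r$,

$$\Lambda_{r'-1,i}\in[\tfrac12,2],\qquad w_{r',i}(x)\le\rho_{r'},\qquad w_{r',i}(x^i)\le\rho_{r'}.$$

Given $x$, this indicator is determined by $y_{<r}$, and it is unchanged by exchanging $x$ and $x^i$. Define

$$\Lambda_i^*=1+\sum_r I_{r,i}(\Lambda_{r,i}-\Lambda_{r-1,i}).$$

Under $P_x$, the summands are martingale differences. One step multiplies the ratio by a factor within $\exp(\pm2\|z-z'\|_\infty)$. By (5), we get $\Lambda_i^*\in[1/3,3]$ and

$$I_{r,i}\,|\Lambda_{r,i}-\Lambda_{r-1,i}|\lesssim I_{r,i}\big(w_{r,i}(x)+w_{r,i}(x^i)\big).\tag{8}$$

When $I_{r,i}=1$ we have $P_x(y_{<r})\le2P_{x^i}(y_{<r})$. Substituting $x^i$ for $x$ therefore gives, for every $g\ge0$,

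$$\mathbb E[I_{r,i}(X)\,g(X^i,Y_{<r})]\le2\,\mathbb E\,g(X,Y_{<r}).\tag{9}$$

Set $S_r=\sum_iI_{r,i}(X)\,w_{r,i}(X^i)$. By (4) and (9), $\mathbb ES_r\le2$.

**Step 2: few ratios are stopped.** Let $Q$ count the indices with $I_{T,i}=0$. Classify them by the condition that fails at the first failing step.

At most $u$ indices fail because $w_{r,i}(x)>\rho_r$. At the first failure, the likelihood ratio lies in $[1/3,3]$. Exchanging $x$ and $x^i$ at that time shows that at most $3u$ indices, in expectation, fail because $w_{r,i}(x^i)>\rho_r$.

The remaining failures have $|\Lambda_i^*-1|>1/2$. By (8) and orthogonality of martingale differences, their expected number is at most

$$4\sum_i\mathbb E(\Lambda_i^*-1)^2\lesssim\sum_r\rho_r\,\mathbb E(1+S_r)\lesssim u.$$

Thus $\mathbb EQ\lesssim u$.

**Step 3: the second moment of $S_r$.** Drop the index $r$. For $i<j$, apply (9) to the earlier bit $i$:

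$$\mathbb E\big[I_i(X)w_i(X^i)\,I_j(X)w_j(X^j)\big]\le2\,\mathbb E\big[w_i(X)\,I_j(X^i)w_j(X^{ij})\big].$$

Here $X^{ij}$ has both bits flipped. We claim that

$$I_j(X^i)\,w_j(X^{ij})\le2^LI_j(X)\,w_j(X^j)+\rho\,(1-I_j(X)).$$

If $I_j(X)=1$, this follows from (6), because $J_i$ precedes $J_j$. If $I_j(X)=0$, it follows from the definition of $I_j(X^i)$.

Sum over $j$, then over $i$ using (4). The diagonal terms of $S^2$ total at most $S$. Hence

$$\mathbb ES_r^2\lesssim\mathbb ES_r+\rho_r\,\mathbb EQ\lesssim1+\rho_ru.$$

**Step 4: sum the influences.** Let $\epsilon_i(x)$ be the sign of $f(x^i)-f(x)$. Given $X$, these signs are constants. Orthogonality and (8) give

$$\mathbb E\Big(\sum_i\epsilon_i(X)(\Lambda_i^*-1)\Big)^2\lesssim\sum_r\mathbb E(1+S_r)^2\lesssim T+u^2.\tag{10}$$

We have $f(x^i)-f(x)=\mathbb E_x[\psi(Y)(\Lambda_{T,i}-1)]$. Replacing $\Lambda_{T,i}$ by $\Lambda_i^*$ changes this by at most

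$$P_{x^i}(I_{T,i}=0)+3P_x(I_{T,i}=0).$$

Summed over $i$ and averaged over $x$, these errors are at most $4\,\mathbb EQ\lesssim u$. Multiply by $\epsilon_i$, sum over $i$, and apply Cauchy–Schwarz with (10). □

### A.4 The lower bound for self-consistency

Define $a_0=1$ and $a_\ell=(a_{\ell-1}+b-1)/\theta$. Then $a_\ell-a_{\ell-1}=(b-\theta)\theta^{-\ell}\ge0$. If $\kappa<1/2$, summing these differences and using (3) gives

$$a_L=1+\frac{(b-\theta)(1-\kappa)}{\kappa(1-\theta)}=1+b.$$

If $\kappa\ge1/2$, then $a_L=1/\kappa\le2=1+b$.

**Lemma 4** (Competition for early positions). *Fix a token sequence and $u\ge1$. For all but $Lu$ indices $i$, every prefix whose length $t$ satisfies $t\ge u^{1+b}$ and $t\notin J_i$ has $w(J_i)\lesssim u^{-b}$.*

*Proof.* By causality, extending a prefix does not change its attention rows. Put $s_\ell=u^{a_\ell}$ and $v_{s,i}^\ell=(M_\ell\cdots M_1\mathbf 1_{J_i})_s$. Since $\sum_iv_{s,i}^\ell\le1$, for each $0\le\ell<L$ at most $u$ indices violate

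$$\sum_{j\le s_\ell}v_{j,i}^\ell\le s_\ell/u.$$

Discard those indices. For any other $i$, we show by induction that $v_{s,i}^\ell\lesssim u^{-b}$ whenever $s\ge s_\ell$ and $s\notin J_i$. For $\ell=0$ the value is zero.

In the inductive step, the identity term is covered by the hypothesis, and so are the positions $j>s_{\ell-1}$ outside $J_i$. By (1), the other positions contribute at most

$$\lambda s_\ell^{-\theta}\big(s_{\ell-1}/u+|J_i|\big)\lesssim u^{-\theta a_\ell+a_{\ell-1}-1}=u^{-b},$$

where we used $s_{\ell-1}\ge u$. Finally, $s_L\le u^{1+b}$. □

*Proof of the lower bound in Theorem 1.* The contexts of one chain are prefixes of a single sequence, and the context at step $r$ has length at least $r$. Apply Lemma 4 with $u=\tau^{1/(1+b)}$ for each power of two $\tau\le T$. Apart from $O(T^{1/(1+b)})$ indices,

$$w_{r,i}\lesssim r^{-b/(1+b)}\qquad\text{for all }r\le T.$$

These bounds sum to $\tilde O(T^{1/(1+b)})$. Let $f$ be the probability that one chain votes yes. Since $b\le1$, Lemma 3 gives

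$$\sum_i\mathbb E|f(X)-f(X^i)|\lesssim T^{1/(1+b)}.$$

The probability that a majority of $R$ votes is yes is an increasing function of $f$. It equals $1/2$ at $f=1/2$, and its derivative is at most $R\binom{R-1}{(R-1)/2}2^{1-R}\le\sqrt R$. Writing $\chi(x)\in\{\pm1\}$ for the label, correctness therefore requires

$$\chi(x)\big(f(x)-\tfrac12\big)\ge\frac1{6\sqrt R}\qquad\text{for every }x.\tag{11}$$

Each of the $d\gtrsim k$ bits flips $\chi$. Hence

$$k\lesssim\sqrt R\,T^{1/(1+b)}\le(RT)^{1/(1+b)}.\qquad\square$$

### A.5 A matching decoder

*Proof of the upper bound in Theorem 1.* Use scalar states, clipped to $[-1,1]$. Prompt tokens are embedded by the values of Section 4. Pad the vocabulary to even size and give half of its tokens each sign. Generated tokens are embedded by their signs. From a final state $h$, the logits $\pm\operatorname{artanh}(h/2)$ produce a sign of mean $h/2$. Layers with no role below act as the identity.

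Identity (2) holds for the states of any layer. It lets position $s$ compute $A^{-1}\sum_{j\in S}h_j$ with Lipschitz constant $\tilde O(1)$, for any prescribed set $S$, provided

$$A\gtrsim s^\theta+|S|.\tag{12}$$

Three heads suffice for two such sums. Let $\phi_B$ be the piecewise linear function with $\phi_B(j/B)=(-1)^j/B$ for integers $j$. It is 2-Lipschitz.

Suppose first that $\kappa\ge1/2$. The last prompt position computes $\phi_n(n^{-1}\sum_ix_i)=\chi(x)/n$. A majority of $O(n^2)$ one-token chains is then correct with probability at least $2/3$.

Now suppose $\kappa<1/2$. We use a single chain. Put $B=\lceil n^b\rceil$ and $s_\ell=n^{a_\ell}$. Split the bits into $G=\lceil n/B\rceil$ blocks of size at most $B$, with parity signs $p_1,\dots,p_G$.

**Relays.** Divide the chain into $L$ consecutive bands. For $\ell<L$, band $\ell$ has $G$ groups of $\lceil s_\ell/G\rceil$ positions, whose sampled tokens are ignored. Band $L$ will have $\tilde O(s_L)$ positions. Thus every position in band $\ell$ is $\tilde O(s_\ell)$.

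In layer 1, a position in band 1 can compute $p_g/B$ by applying $\phi_B$ to $B^{-1}$ times the sum of block $g$. Condition (12) holds because $s_1^\theta=n^b$.

In layer $\ell>1$, a position in band $\ell$ can obtain $p_g/B$ by averaging group $g$ of band $\ell-1$. Condition (12) holds because

$$s_{\ell-1}/G\gtrsim n^{a_{\ell-1}+b-1}=s_\ell^\theta.$$

Let group $g$ of each band $\ell<L$ do this for block $g$. Each position in band $L$ can then compute $p_g/B$ exactly, for any prescribed $g$.

**Amplification.** Divide band $L$ into rounds of $\lceil CB^2\log n\rceil$ tokens, where $C$ is a large constant. Given earlier rounds, the signs within a round will be independent with a common mean $\mu$. There will be $O(G\log n)$ rounds. By Hoeffding's inequality, with probability $1-o(1)$ every round has empirical mean $\hat\mu$ within $1/(4B)$ of its $\mu$. Later positions can compute $\hat\mu$ in layer 1, because $\theta(1+b)\le2b$ gives (12).

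For block $g$, start with a round of mean $p_g/(2B)$. Each following round uses the state $\operatorname{clip}(8\hat\mu)$, computed from the previous round. As long as $p_g\mu\ge1/(2B)$, we have $p_g\hat\mu\ge p_g\mu/2$. So $p_g\mu$ at least doubles in each round until it reaches $1/2$. After $\lceil\log_2B\rceil$ further rounds, $\operatorname{clip}(8\hat\mu)=p_g$ exactly.

One more round reads both $p_g$ and the round storing $p_1\cdots p_{g-1}$, and stores their product. A token from the final round has the correct sign with probability $3/4-o(1)$. Band $L$ has length $\tilde O(GB^2)=\tilde O(n^{1+b})=\tilde O(s_L)$, as required. □

### A.6 The voting obstruction

*Proof of Theorem 2.* Keep $d=\lfloor N^\gamma/(\log N)^C\rfloor$ separated bits, where $C$ is a large constant, and fix the rest. Enough bits are available because $\gamma\le\theta/2$ and $k\ge n^\theta$.

**Step 1: complex premises.** Fix a continuation of the prompt, and let $\xi\in\mathbb C^d$ satisfy $|\xi_i|<3$. Replace each position $s\in J_i$ by two nodes $(s,0)$ and $(s,1)$, which carry the embeddings for $x_i=0$ and $x_i=1$. Every other position has one node.

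Assign multiplicities as follows.

- Seen from outside $J_i$, the nodes $(s,1)$ and $(s,0)$ have multiplicities $\xi_i$ and $1-\xi_i$.
- Seen from a node $(s',a)$ with $s'\in J_i$, the node $(s,a)$ has multiplicity 1 and $(s,1-a)$ has multiplicity 0.
- All other nodes have multiplicity 1.

Run the decoder on the nodes, multiplying each term of an attention numerator or denominator by its multiplicity. For Boolean $\xi=x$, the nodes that agree with $x$ reproduce the true computation. For $\xi=0$, each node sees exactly one node at each visible position, so all states are real and lie in their domains.

**Step 2: the states move little.** Let $D_s^\ell$ be the largest distance of a state at position $s$ from its value at $\xi=0$, over the nodes at $s$ and the permitted $\xi$. We show by induction that the states are holomorphic in $\xi$ and that

$$D_s^\ell\lesssim d\,\min\big\{N^{-\theta},\ s^{-\theta^\ell}(1+\log s)^\ell\big\}.\tag{13}$$

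We have $D^0=0$, and positions before $J_1$ never change. So take $s\gtrsim N$. Since $dN^{-\theta}\le N^{-\theta/2}$, the inductive hypothesis keeps every score argument in its complex neighborhood, and each score changes by $o(1)$.

Divide a head's numerator and denominator by the denominator at $\xi=0$, which is at least $s$. Resetting the multiplicities to their values at $\xi=0$ affects $\tilde O(d)$ terms, each of size $\lesssim s^{-\theta}$. Resetting the states then changes either expression by

$$\lesssim D_s^{\ell-1}+\sum_j\alpha_jD_j^{\ell-1},$$

where $\alpha$ is a probability vector satisfying (1).

The normalized denominator is therefore $1+o(1)$. The head output is holomorphic and stays within $1/\lambda$ of its reference value. Applying $\Phi$ gives

$$D_s^\ell\lesssim ds^{-\theta}+D_s^{\ell-1}+\max_\alpha\sum_j\alpha_jD_j^{\ell-1}.$$

The first bound in (13) follows immediately. For the second, put $\nu=\theta^{\ell-1}\le1$ and split the sum at $j=s^\theta$:

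$$\sum_j\alpha_jj^{-\nu}\le\lambda s^{-\theta}\sum_{j\le s^\theta}j^{-\nu}+s^{-\theta\nu}\lesssim s^{-\theta\nu}(1+\log s).$$

This completes the induction.

**Step 3: the chain has bounded total variation.** By (13), the logits at context length $t$ move by at most

$$\varepsilon_t\lesssim d\min\{N^{-\theta},\,t^{-\kappa}(1+\log t)^L\},$$

uniformly over continuations. Split the sum of squares at $t=N^{\theta/\kappa}$. Since $\kappa>1/2$,

$$\sum_t\varepsilon_t^2\lesssim d^2N^{\theta/\kappa-2\theta}=d^2N^{-2\gamma}.$$

Choose $C$ so that $\sum_t\varepsilon_t^2\le1$.

If complex logits $z_v$ have imaginary parts of size at most $\varepsilon\le1$, then $\operatorname{Re}\sum_ve^{z_v}\ge\cos\varepsilon\sum_v|e^{z_v}|$. Their softmax is therefore holomorphic, and

$$\sum_v|\operatorname{softmax}(z)_v|\le\frac1{\cos\varepsilon}\le e^{\varepsilon^2}.$$

Let $P_\xi(y)$ be the product of the complex next-token probabilities along a chain $y$. Summing over the tokens from last to first gives $\sum_y|P_\xi(y)|\le e$ for every $T$. Thus the probability $f$ of a yes vote extends holomorphically to $|\xi_i|<3$, with $|f|\le e$.

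**Step 4: extract parity.** Cauchy's formula in each coordinate gives

$$\sum_{x\in\{0,1\}^d}(-1)^{d-|x|}f(x)=\frac1{(2\pi\mathrm i)^d}\oint_{|\xi_1|=2}\!\cdots\oint_{|\xi_d|=2}f(\xi)\prod_j\frac{\mathrm d\xi_j}{\xi_j(\xi_j-1)}.$$

The right side has modulus at most $e$. Hence $|\mathbb E[\chi(X)f(X)]|\le e\,2^{-d}$. Averaging (11) over $x$ gives $R\ge4^d/(36e^2)$.

For a fixed-weight transformer, $\theta=\kappa=1$ and $\gamma=1/2$. □

### A.7 Optimal controllers

*Proof of Theorem 3.* **Upper bounds.** Algorithm 1 draws on $O(N)$ possible questions. Give them names of a common length $O(\log N)$, so that every context has the same length $s\le2N$. Each bit $x_{p,i}$ appears in the prompt as the superscript of the head of the edge leaving $V^0_{p,i-1}$.

Use states in $[0,1]^{1+N}$ with the maximum norm. The first coordinate holds the token value. At the end of the question $q_S$, the other coordinates hold $\mathbf 1_S$. The score on a prompt position $j$ is $\log(1+s^{1-\theta})$ times the $j$-th of these coordinates, and the score on later positions is zero. The first layer returns the head output, and later layers are the identity. The logits are $\pm\operatorname{artanh}(o_S/2)$. This decoder is smooth.

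By Hoeffding's inequality, $O(B^2\log N)$ answers per question estimate every required $o_S$ within $1/(12B)$, with probability $1-o(1)$. The coefficients in (2) have total size at most $5B$, so rounding recovers every count exactly.

The active budget is $\tilde O((1+k/B)B^2)=\tilde O(kN^\theta)$. A passive controller counts the pointer digits and the segments of all $m$ ladders, at cost $\tilde O(mkN^\theta)=\tilde O(N^{1+\theta})$.

**Active lower bound.** Fix the controller's own randomness. By (5), Lemma 3 applies with $\rho_r=\tilde O(N^{-\theta})$ and $u=\tilde O(TN^{-\theta})$. Its conclusion survives averaging over that randomness, by the triangle inequality. Correctness requires $|f(x)-f(x^i)|\ge1/3$ for $d\gtrsim k$ bits. Hence

$$k\lesssim\sqrt T+TN^{-\theta},$$

and $T\gtrsim\min\{k^2,kN^\theta\}\gtrsim kN^\theta$.

**Passive lower bound.** Keep separated bits in all ladders, so that there are $d\gtrsim N$ of them. Let $\pi(i)$ be the ladder containing bit $i$. The instances $(\pi(i),x)$ and $(\pi(i),x^i)$ have opposite labels. By Pinsker's inequality, the Kullback–Leibler divergence between their transcripts, including the questions, is at least $2/9$.

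Given the questions, the answers are independent. By Hoeffding's lemma, softmax laws whose logits differ by at most $\Delta$ have divergence at most $\Delta^2/2$. Thus (5) gives

$$1\lesssim N^{-\theta}\,\mathbb E\sum_{r\le T}\big[w_{r,i}(\pi(i),x)+w_{r,i}(\pi(i),x^i)\big],$$

where the expectation is over the questions.

The pointer precedes every $J_i$. By (6), replacing $\pi(i)$ with the fixed pointer 1 costs at most a factor $2^L$. Now average over $x$, sum over $i$, and apply (4). This gives $d\lesssim TN^{-\theta}$, so $T\gtrsim N^{1+\theta}$. □
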